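# Reusing Perturbed Inputs: The Exact Trade-off between Samples and Gradient Queries in Single-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian single-index model in dimension $d$ with generative exponent $k\ge3$ can be learned efficiently from about $d^{k/2}$ samples if the whole data matrix is read. Gradient methods only multiply this matrix by vectors, but they may reuse it freely. We determine how much reuse can achieve. For noisy labels, slightly perturbed inputs and $T\le d^{1/2-\epsilon}$ exact matrix-vector products, the sample complexity is

$$\min\{d^{k-1}/T^{k/2-1},\ d^{k}/T^{k-1}\}$$

up to a factor $d^{o(1)}$. The lower bound allows unlimited computation between products. It builds on an idea from private learning: noise added once to the inputs acts as noise on the gradients. In particular, a network whose first-layer width times number of steps is $d^{o(1)}$ needs $d^{k-1-o(1)}$ samples, whatever its depth, loss or optimizer.

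**Keywords:** single-index models, data reuse, input perturbation, query complexity

## 1 INTRODUCTION

In a single-index model the label depends on the input through one hidden direction. The model is a standard test of feature learning. One-pass SGD needs about $d^{\ell-1}$ samples, where $\ell\ge3$ is the information exponent [1]. Reusing a batch can do far better, because it transforms the labels implicitly [2, 3]. The least exponent obtainable by transforming labels is the generative exponent $k$. The threshold $d^{k/2}$ holds for statistical query (SQ) and low-degree methods [4].

These results leave the power of reuse open. Can a moderate number of full-batch steps reach $d^{k/2}$? How many samples does each further step or neuron save? SQ bounds do not answer these questions, since they corrupt each gradient adversarially. The optimality theory for exact first-order methods [5, 6] takes a constant number of steps and a sample size proportional to $d$.

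Our starting point is the input perturbation method of Kang et al. [7]. They observe that Gaussian noise added once to the data reappears in each gradient, so that noiseless training resembles a sequence of Gaussian mechanisms. Their purpose is to hide a record. We use the observation to hide the teacher's direction from the learner.

### Contributions

**An Exact Trade-off.** We prove matching upper and lower bounds on the exponent of the sample complexity for every $k\ge3$ and every $T\le d^{1/2-\epsilon}$. For larger $T$ we prove only the upper bound.

**From Input Noise to Gradient Noise.** After orthogonalization, a single perturbation of the inputs gives every gradient fresh noise along the hidden direction. This noise masks the difference between the true run and a polynomial process that we can analyze.

**Arbitrary Networks and Optimizers.** The lower bound requires no smoothness, step-size condition, memory bound or finite precision.

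**Table 1: Comparison of sample size bounds ($k,\ell\ge3$, subpolynomial factors omitted).**

| Work | Learner | Products | Sample size |
|---|---|---|---|
| [1] | one-pass SGD, one neuron | two per sample | $d^{\ell-1}$ |
| [4] | SQ and low-degree methods | not counted | $d^{k/2}$ |
| [5, 6, 8] | first-order methods with reuse | $O(1)$ | more than any multiple of $d$ |
| This paper | any learner with reuse | $T\le d^{1/2-\epsilon}$ | $\min\{d^{k-1}/T^{k/2-1},\,d^k/T^{k-1}\}$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithm, Section 5 states the bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 RELATED WORK

The benefit of reuse was shown in [2, 3]. A separation between full-batch and one-pass training appears in [9]. These works analyze particular algorithms.

Celentano, Montanari and Wu [5] and Montanari and Wu [6] proved that approximate message passing is optimal among first-order methods, for a constant number of steps and $n\propto d$. Troiani et al. [8] applied this to multi-index models. For $k\ge3$ this theory excludes linear sample sizes but does not give an exponent.

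Adaptive matrix-vector lower bounds for PCA were proved in [10]. Dudeja and Hsu [11] traded samples against passes and memory in tensor PCA and related problems. Our learner has unlimited memory.

Several of our tools are borrowed. Gaussian conditioning goes back to Bolthausen [12], and orthogonalization is used in [6]. Second moments restricted to small overlaps appear in [13]. Our efficient algorithm is the partial trace method of [14, 4], restricted to $T$ coordinates. From [7] we take the idea but no theorem. Its composition step treats reused noise as fresh, and Lemma 1 gives a setting in which this is exact.

## 3 PRELIMINARIES

### 3.1 Notations and Basic Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $G$ for a standard Gaussian. For the Hermite polynomial $\mathrm{He}_j$, put $\mathrm{He}_j(x;q)=q^{j/2}\mathrm{He}_j(x/\sqrt q)$. The symmetric tensor $H_j(z)$ is defined by $\langle H_j(z),a^{\otimes j}\rangle=\mathrm{He}_j(\langle z,a\rangle;|a|^2)$.

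**Definition 1 (Model).** The direction $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Independently for $i\le n$, draw $x_i^\circ,g_i\sim N(0,I_d)$ and a label $y_i$ whose density with respect to its marginal law is $f^\circ_y(\langle\theta,x_i^\circ\rangle)$. We assume $1/C_0\le f^\circ\le C_0$. The matrix $X$ has rows

$$x_i=\sqrt{1-\sigma_0^2}\,x_i^\circ+\sigma_0g_i,$$

where $\sigma_0\in(0,1)$ is an arbitrarily small constant.

The assumption covers binary labels with random flips, and bounded links with Laplace noise. The pairs $(x_i,y_i)$ again follow an ordinary Gaussian single-index model.

**Definition 2 (Generative Exponent [4]).** The exponent $k$ is the least $j\ge1$ for which $\mathbb E[\mathrm{He}_j(\langle\theta,x\rangle)\mid y]$ is not almost surely zero.

Input perturbation multiplies this conditional expectation by $(1-\sigma_0^2)^{j/2}$, so it preserves $k$. We assume $3\le k<\infty$.

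**Definition 3 ($T$-Query Learner).** The learner knows the model and all labels. It adaptively makes $T$ queries, each a *right query* $v\mapsto Xv$ or a *left query* $u\mapsto X^\top u$, and receives exact answers. It outputs a unit vector $\hat\theta$.

Constants, including those in $\lesssim$, depend only on the label model, $\sigma_0$ and $\epsilon$. An event is *very likely* if it fails with probability $O(d^{-D})$ for every $D$.

### 3.2 Standard Tools

**(F1) Log-Sobolev inequality.** A density within constant factors of a Gaussian density of variance at most $1$ has log-Sobolev constant $O(1)$. The constant is preserved by products and contractions, and adds under convolution. Constant $v$ implies the Poincaré inequality and subgaussian tails with parameter $O(v)$. For a polynomial $F$ of bounded degree and $p\ge2$, it also implies [15]

$$\|F\|_{L^p}\lesssim\sum_{m\ge0}(vp)^{m/2}\,|\mathbb E\nabla^mF|.$$

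**(F2) Projections.** Let $\chi$ have independent centered subgaussian coordinates with variance proxy $v$. Its projection on a fixed $T$-dimensional subspace has squared norm $\lesssim v(T+x)$ with probability $1-e^{-x}$.

**(F3) Matrix Chernoff bound [16].** Let $w_1,\dots,w_n\in\mathbb R^D$ be independent, with $|w_i|^2\le K$ and $\mathbb Ew_iw_i^\top\preceq CI$. Then $\|\sum_iw_iw_i^\top\|_{\rm op}\lesssim n+K(x+\log D)$ with probability $1-e^{-x}$.

**(F4) Triangular truncation [17].** Taking the block-triangular part of a matrix with $T$ block rows multiplies its operator norm by at most $O(\log 2T)$.

## 4 LEARNING WITH FEW PRODUCTS

Let $\psi(y)=\mathbb E[\mathrm{He}_k(\langle\theta,x\rangle)\mid y]$, and let $\Pi$ project onto the first $T$ coordinates. For a tensor $M$ of order $k-1$, $\mathrm{Step}(M)$ takes an unused batch $I$ and returns the direction of

$$\sum_{i\in I}\psi(y_i)\,\langle M,H_{k-1}(x_i)\rangle\,x_i .$$

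This is one left query once $X$ is known on the subspace supporting $M$.

> **Algorithm 1.** Split the data into $\lceil1/\epsilon\rceil+2$ equal batches. Obtain $X\Pi$ by $T$ right queries. Run one of the following branches and return $v$.
>
> *Trace branch, $k$ even.* Start from a random unit vector $v$. Repeat $v\leftarrow\mathrm{Step}(\Pi^{\otimes(k-2)/2}\otimes v)$ for $\lceil1/\epsilon\rceil+1$ rounds.
>
> *Trace branch, $k$ odd.* Start from $v=\mathrm{Step}(\Pi^{\otimes(k-1)/2})$. Repeat $v\leftarrow\mathrm{Step}(v^{\otimes(k-1)})$ for $\lceil1/\epsilon\rceil+1$ rounds.
>
> *Search branch.* For each $w$ in a $1/2$-net of the unit sphere of $\mathrm{range}(\Pi)$, estimate $\mathbb E[\psi(y)\mathrm{He}_k(\langle w,x\rangle)]$ on the first batch by a median of $\lceil T\log d\rceil$ means. Take the $w$ with the largest absolute estimate, and set $v=\mathrm{Step}(w^{\otimes(k-1)})$.

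The trace branches run in polynomial time. The search branch takes time exponential in $T$.

## 5 THEORETICAL ANALYSIS

Define

$$N(T)=\min\left\{\frac{d^{k-1}}{T^{k/2-1}},\ \frac{d^k}{T^{k-1}}\right\}.\tag{1}$$

### 5.1 Lower Bound

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. Suppose that $T\le d^{1/2-\epsilon}$ and $n\le d^{-\epsilon}N(T)$. For any $T$-query learner, let $\mathcal V$ be the span of its right queries and its output. With probability $1-o(1)$,*

$$|P_{\mathcal V}\theta|^2\le d^{\epsilon}\,T/d .$$

The proof is in Appendix A.1. A random $T$-dimensional subspace captures $T/d$ of $\theta$. Below the threshold, the learner therefore does little better than guessing.

### 5.2 Matching Upper Bound

**Theorem 2.** *Fix $\epsilon>0$. Suppose that $1\le T\le d$ and $n\ge d^{\epsilon}N(T)$. Then a branch of Algorithm 1 makes $T+O(1)$ queries and achieves $|\langle\hat\theta,\theta\rangle|\to1$ in probability. For $T\le d^{2/k}$ it runs in polynomial time.*

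The proof is in Appendix A.2. The two terms of (1) cross at $T=d^{2/k}$. For $k\ge5$ this change of slope lies inside the range of Theorem 1. Throughout that range $N(T)\ge d^{k/2+1/4}$, so our lower bound exceeds the SQ threshold of [4] by a polynomial factor.

### 5.3 General Networks

**Theorem 3.** *Consider a network that reads its input only through $Wx$, with $W\in\mathbb R^{m\times d}$. Initialize it independently of $(X,\theta)$ given the labels. Train it for $S$ steps, each of which evaluates a loss and its gradient on any subset of the data and then applies any update rule. If $T=(2S+1)m$ and $n$ satisfy the conditions of Theorem 1, the projection of $\theta$ on the final row space of $W$ tends to zero in probability.*

The proof is in Appendix A.3. When $mS=d^{o(1)}$, reuse can thus replace $\ell$ by $k$ in the one-pass bound $d^{\ell-1}$, but it cannot lower the exponent further.

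## 6 CONCLUSIONS

We determined the exponent of the sample complexity of single-index learning from $T\le d^{1/2-\epsilon}$ exact products. The lower bound uses positive input noise and a bounded label likelihood ratio. Removing these assumptions, and deciding whether (1) remains optimal for $\sqrt d\le T\le d$, are left open.

## A DETAILS OF PROOF

### A.1 Theorem 1

Treat the output as a last right query. After decreasing $\epsilon$ slightly, we may assume that $T$ counts it. Condition on the labels throughout; all estimates are uniform in them. Set

$$\kappa=d^{\epsilon/(4k)},\qquad \bar q=\kappa T/d.$$

The hypotheses give

$$nT^{k/2-1}\le d^{k-1-\epsilon},\quad nT^{k-1}\le d^{k-\epsilon},\quad nT^{3k/4}\le d^{k-\epsilon},\quad \kappa T\le d^{(1-\epsilon)/2}.\tag{2}$$

For $k\ge4$ the third inequality follows from the second. For $k=3$ it follows from the first and $T\le\sqrt d$.

We describe the true run, build a polynomial model of it, bound the model's progress, and compare the two.

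#### Step 1: Input noise becomes gradient noise

Let $\beta=(1-\sigma_0^2)^{1/4}$ and $\sigma=\sqrt{1-\beta^2}$. Split the perturbation into two stages of correlation $\beta$. The labels are then generated from

$$h=\beta X\theta+\sigma x_0,$$

where $x_0\sim N(0,I_n)$ is independent, through the density $f_y(z)=\mathbb Ef_y^\circ(\beta z+\sigma G)$.

Write $f_i=f_{y_i}$. This function is bounded above and below and has bounded derivatives of every order. Also $\mathbb Ef_i(G)=1$, and $\mathbb Ef_i^{(j)}(G)=0$ for $1\le j<k$. Given the labels, the $h_i$ are independent of each other and of $\theta$, with density $f_i$ relative to $N(0,1)$.

Let $B$ be a Brownian bridge from $0$ to $h$ on $[0,1]$. On $[0,q]$, its coordinate $B_i$ has density $F_i(B_i(q),q)$ relative to Wiener measure, where

$$F_i(x,q)=\mathbb Ef_i(x+\sqrt{1-q}\,G).$$

**Lemma 1.** *The run can be generated as follows, with $\beta^2|P_{\mathcal V}\theta|^2\le q_T$. Start from $q_0=0$. At step $t$, the learner uses its own randomness and $(\rho_s,z_s)_{s<t}$ to choose $u_t\in\mathbb R^n$, either zero or a unit vector orthogonal to all earlier $u_s$. With $q=q_{t-1}$ and fresh noise, draw*

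$$\alpha_t\sim N\Big(\mu_t,\ 1-\frac{\beta^2-q}{1-q}|u_t|^2\Big),\qquad \mu_t=\frac{\sqrt{\beta^2-q}}{1-q}\langle u_t,h-B(q)\rangle,$$

$$\rho_t^2=\alpha_t^2+\chi^2_{d-t},\quad a_t=\sqrt{\beta^2-q}\,\frac{\alpha_t}{\rho_t},\quad q_t=q+a_t^2,\quad z_t=\frac{B(q_t)-B(q)}{a_t}.$$

*Proof.* Maintain subspaces $\mathcal U_t\subset\mathbb R^n$ and $\mathcal V_t\subset\mathbb R^d$ such that $X$ is known on $\mathcal V_t$ and $X^\top\mathcal U_t\subset\mathcal V_t$.

We may assume that a right query is a unit vector $v_t\perp\mathcal V_{t-1}$, in which case we put $u_t=0$. We may assume that a left query is a unit vector $u_t\perp\mathcal U_{t-1}$. In that case write $P_{\mathcal V_{t-1}}^\perp X^\top u_t=\rho_tv_t$ with $|v_t|=1$, and reveal $Xv_t$ for free. In both cases add $u_t,v_t$ to the subspaces. The new information is contained in $v_t$, $\rho_t$ and $P^\perp_{\mathcal U_t}Xv_t$. Put $a_t=\beta\langle\theta,v_t\rangle$.

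We claim that, given $h$, the history and $a_{\le t}$:

- The direction $\vartheta_t$ of $P_{\mathcal V_t}^\perp\theta$ is uniform in $\mathcal V_t^\perp$.
- Given $\vartheta_t$, the block $P_{\mathcal U_t}^\perp[XP_{\mathcal V_t}^\perp,\ x_0]$ is standard Gaussian, conditioned to map $(\sqrt{\beta^2-q_t}\,\vartheta_t,\sigma)$ to $P^\perp_{\mathcal U_t}(h-\sum_{s\le t}a_sXv_s)$.

This holds at $t=0$. Assume it at $t-1$. The conditioning vector has squared norm $1-q$, and orthogonal rows of the block are independent.

For a left query, the row in direction $u_t$ has component $\alpha_t$ along $\vartheta_{t-1}$, with the stated law. Its other $d-t$ components in $\mathcal V_{t-1}^\perp$ are standard Gaussian. This gives $\rho_t$ and $\langle\vartheta_{t-1},v_t\rangle=\alpha_t/\rho_t$. By rotation invariance, $v_t$ is uniform and independent of $(\alpha_t,\rho_t)$, so the learner can generate it. For a right query, uniformity of $\vartheta_{t-1}$ gives the same representation with $\alpha_t\sim N(0,1)$, and $\rho_t$ is independent of the cosine.

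Next, $P^\perp_{\mathcal U_t}Xv_t$ is the projection of a Gaussian vector with mean $a_t(h-\sum_{s<t}a_sz_s)/(1-q)$ and covariance $(1-a_t^2/(1-q))I$. Complete it to such a vector $z_t$ using independent noise on $\mathcal U_t$. This is the law of the stated bridge increment. It depends on $\theta$ only through $a_{\le t}$, so $\vartheta_t$ is uniform. Conditioning the remaining block on this column proves the claim at $t$. ∎

#### Step 2: A polynomial model of the run

**Decomposing the mean.** Let $\Psi_i(x,\cdot)$ be the quantile function of $(h_i-x)/\sqrt{1-\bar q}$ given $B_i(\bar q)=x$. Then

$$h_i=B_i(\bar q)+\sqrt{1-\bar q}\,\Psi_i(B_i(\bar q),\omega_i),$$

where the $\omega_i$ are independent uniforms, independent of $B|_{[0,\bar q]}$.

The conditional density is comparable to the standard Gaussian density, and its logarithmic derivative in $x$ is bounded. Hence the $x$-derivative of its distribution function is at most a constant times the smaller Gaussian tail, and so at most a constant times the density. It follows that $\Psi_i$ is $O(1)$-Lipschitz in $x$.

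Let $\nu_i$ and $\tilde\nu_i$ be $\Psi_i(0,\omega_i)$ and $\Psi_i(B_i(\bar q),\omega_i)-\Psi_i(0,\omega_i)$, each centered over $\omega_i$. Then $|\tilde\nu_i|\lesssim|B_i(\bar q)|$. Define the martingale $M(q)=\mathbb E[h\mid B(q)]$, whose coordinates are $B_i+(1-q)\partial_xF_i/F_i$. For $q=q_{t-1}\le\bar q$,

$$\mu_t=\sum_iu_{t,i}\phi_i(B_i(q),q)+\frac{\sqrt{\beta^2-q}}{1-q}\Big\langle u_t,\ M(\bar q)-M(q)+\sqrt{1-\bar q}\,(\nu+\tilde\nu)\Big\rangle,\tag{3}$$

where $\phi_i=\sqrt{\beta^2-q}\;\partial_xF_i/F_i$.

Give $x$ weight one and $q$ weight two. Let $\tilde\phi_i$ be the Taylor polynomial of $\phi_i$ at the origin up to weight $k+2$. Then

$$|\phi_i-\tilde\phi_i|\lesssim(|x|+\sqrt q)^{k+3},\qquad \tilde\phi_i=\sum_{j+l\ge k-1}c_{ijl}\,\mathrm{He}_j(x;q)\,q^l,\tag{4}$$

for $|x|\le1$ and $q\le\bar q$, with bounded coefficients. To see the constraint on $(j,l)$, note that the Taylor series of $F_i$ is $\sum_j\mathbb Ef_i^{(j)}(G)\,\mathrm{He}_j(x;q)/j!$. Thus $\sqrt{\beta^2-q}\,\partial_xF_i$ contributes only $j\ge k-1$. Multiplying by $1/F_i-1$ gives terms of weight $j+2l\ge2k-1$.

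For $A\in\mathbb R^T$ and $a=\beta A/\sqrt d$, define

$$b_t(A)=\sum_iu_{t,i}\,\tilde\phi_i\Big(\sum_{s<t}a_sz_{s,i},\ \sum_{s<t}a_s^2\Big).$$

Its coefficients are known to the learner before $z_t$ is drawn.

**A norm on polynomial maps.** For $g(x)=\sum_jC_jx^{\otimes j}$, with each $C_j$ symmetric in its inputs, let

$$\|g\|=\sum_jT^{(j-1)/4}\|C_j\|_{\rm op}.$$

From the first $t$ with $\|(b_1,\dots,b_t)\|>d^{-\epsilon/3}$, replace $b_t,b_{t+1},\dots$ by zero. Call this a *cut*. Now $\|b\|\le d^{-\epsilon/3}$ always holds.

Let $\tau$ denote the transcript, including the learner's randomness. Let $\mathbb Q$ be its law when the $z_t\sim N(0,I_n)$ and $\rho_t^2\sim\chi^2_{d-t}$ are all independent.

**Lemma 2.** *Under $\mathbb Q$, a cut has probability at most $e^{-c\log^3d}$.*

*Proof.* Let $Z=[z_1,\dots,z_T]$ have rows $Z_i$, and let $D_j$ have rows $H_j(Z_i)$. Truncate to $|Z_i|^2\le T\log^3d$ and apply (F3). Outside the stated probability,

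$$\|D_j\|_{\rm op}\le(\sqrt n+T^{j/2})\log^{O(1)}d.$$

Before symmetrization, the $(j,l)$ term of $b$ is a block-triangular part of

$$(\beta/\sqrt d)^{j+2l}\,\big(U\,\mathrm{diag}_i(c_{ijl})\,D_j\big)\otimes(\mathrm{vec}(I_T)^{\otimes l})^\top,$$

where $U$ has rows $u_t$. Row $t$ keeps the columns whose largest index is below $t$. By (F4), up to logarithms this term has norm at most

$$T^{-1/4}(\sqrt n+T^{j/2})(T^{1/4}/\sqrt d)^j(T/d)^l.$$

We have $T/d\le T^{1/4}/\sqrt d$ and $j+l\ge k-1$. By (2), the part containing $\sqrt n$ is at most $d^{-\epsilon/2}$. The other part is at most $(T^{3/4}/\sqrt d)^{j+l}\le d^{-1/4}$. ∎

Operator norms multiply under tensor products. Hence, for $\|g\|,\|g'\|\le2$,

$$\|b\circ g\|\lesssim\|b\|,\qquad\|b\circ g-b\circ g'\|\lesssim\|b\|\,\|g-g'\|.$$

Iterate $g\mapsto\mathrm{id}+b\circ g$ from the identity $O(1/\epsilon)$ times. This gives maps $p,r$ of bounded degree with

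$$p=\mathrm{id}+b\circ p-r,\qquad\|p\|\le2,\qquad\|r\|\le1/d.\tag{5}$$

Both $p_t(x)-x_t$ and $r_t(x)$ depend only on $x_{<t}$, with coefficients known before $z_t$.

Let $\zeta=(\nu,w)$, where $w\sim N(0,I_T)$ is independent. Let $\bar U$ have the orthonormal rows

$$\big(\beta u_t,\ \sqrt{1-\beta^2|u_t|^2}\,e_t\big),$$

and put $\xi=\bar U\zeta$. For a fixed transcript, let $\mathbb E_0$ denote expectation at the point $\bar U\tilde\zeta$, where $\tilde\zeta$ is an independent copy of $\zeta$.

By (F1), two independent such points satisfy $|\mathbb E_0x^{\otimes j}|^2=\mathbb E_0\langle x,x'\rangle^j\lesssim T^{j/2}$. View $\nabla^ig$ as a $T\times T^i$ matrix. For $g$ of bounded degree we get

$$\|\mathbb E_0\nabla^ig\|_{\rm op}\lesssim\|g\|\,T^{(1-i)/4}.\tag{6}$$

Write $p(x)=c+Lx+\Gamma(x)$, with $c=\mathbb E_0p$ and $L=\mathbb E_0\nabla p$. Then

$$|c|^2\lesssim\sqrt T,\quad\|L\|_{\rm op}\lesssim1,\quad\|\Gamma\|\lesssim1,\quad\mathbb E_0\Gamma=0,\quad\mathbb E_0\nabla\Gamma=0.\tag{7}$$

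**The model process.** At step $t$, set $A_t=p_t(\xi)$ and draw $\rho_t^2\sim\chi^2_{d-t}$ independently. The process *halts* at the first $t$ with

$$|A_{\le t}|^2>\kappa T\quad\text{or}\quad|\Gamma(\xi)_{\le t}|^2>\kappa T^{3/4}.$$

Before halting, put $a_t=\beta A_t/\sqrt d$ and obtain $z_t$ from $B$ as in Lemma 1. From the halting step on, put $a_t=0$ and draw a fresh standard Gaussian $z_t$. Call this law $\mathbb P$.

Always $|a|^2\le\bar q$, and $a_t$ is determined by $\zeta$ and the transcript before $z_t$. Since $\zeta$ is independent of $B|_{[0,\bar q]}$, the density of $\tau$ given $\zeta$ relative to $\mathbb Q$ is

$$\mathcal L(\zeta)=\prod_iF_i\big((Za)_i,|a|^2\big).$$

#### Step 3: The transcript says little about a noisy copy of $\zeta$

**Lemma 3.** *Fix $\zeta,\zeta'$, and let $a,a'$ be the sequences they produce along the same transcript. For $0\le\varrho_0\le1/4$,*

$$\mathbb E_{\mathbb Q}\big[\mathcal L(\zeta)\mathcal L(\zeta')\mathbf 1\{|\langle a,a'\rangle|\le\varrho_0\}\big]\lesssim n\,e^{Cn\varrho_0^k}.$$

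*Proof.* For $|\varrho|\le\varrho_0$, let $(G_t,G_t')$ be centered Gaussian, with variances $1-|a_{\le t}|^2$ and $1-|a'_{\le t}|^2$ and covariance $\varrho-\langle a_{\le t},a'_{\le t}\rangle$. Then

$$\Phi_t=\prod_i\mathbb E_{G_t,G'_t}\Big[f_i\Big(\sum_{s\le t}a_sz_{s,i}+G_t\Big)\,f_i\Big(\sum_{s\le t}a'_sz_{s,i}+G_t'\Big)\Big]$$

is a $\mathbb Q$-martingale. The Hermite expansion gives $\Phi_0\le(1+C|\varrho|^k)^n$.

Each factor of $\Phi_T$ is bounded below and is $O(1)$-Lipschitz in the covariance. Thus $\mathcal L(\zeta)\mathcal L(\zeta')\lesssim\Phi_T$ whenever $|\varrho-\langle a,a'\rangle|\le1/n$. Sum over the multiples $\varrho$ of $1/n$ in $[-\varrho_0,\varrho_0]$. ∎

Let $Y(s)=s\zeta+W(s)$, where $W$ is an independent Brownian motion. The learner never sees $Y$. Extend $\mathbb Q$ by making $(\zeta,W)$ independent of $\tau$. Let $\Lambda_s$ be the density $d\mathbb P/d\mathbb Q$ of $(\tau,Y|_{[0,s]})$, and put

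$$J(s)=Cn(\kappa^2sT/d)^k+\log^2d,$$

with $C$ from Lemma 3.

**Lemma 4.** *For each $s\in\{1,\kappa^{-1},\kappa^{-2},\dots\}$ with $s\ge T^{-1/4}$, the event $\Lambda_s\le e^{J(s)}$ is very likely under $\mathbb P$. Hence an event of $(\tau,Y|_{[0,s]})$ that fails with $\mathbb Q$-probability at most $e^{-2J(s)}$ is very likely under $\mathbb P$.*

*Proof.* Let $\zeta,\zeta'$ be independent draws from the $\mathbb P$-posterior given $(\tau,Y(s))$. It suffices to show that, very likely,

$$|\langle a,a'\rangle|\le\kappa^2sT/d.\tag{8}$$

Indeed, let $\pi$ be the posterior probability of (8). Then $\pi\ge1/2$ is very likely. By Bayes' formula and Lemma 3,

$$\mathbb E_{\mathbb P}[\Lambda_s\pi]=\mathbb E_{\mathbb Q}[\Lambda_s^2\pi]\lesssim n\,e^{J(s)-\log^2d},$$

and Markov's inequality gives the lemma.

For $s=1$, (8) follows from $|a|^2,|a'|^2\le\bar q$. Now assume the lemma at $s'=\kappa s$. By (2) and $k\ge3$,

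$$J(s')\lesssim\kappa T,\qquad J(s')/s'\lesssim\kappa^{2k+2}d^{-\epsilon}Ts^2+s^{-1}\log^2d\lesssim Ts^2\log^2d.\tag{9}$$

The last inequality uses $s^3T\ge1$.

Let $\bar\zeta=\mathbb E[\zeta\mid Y(s)]$. Given $Y(s)$, the coordinates of $\zeta$ are independent, with densities comparable to Gaussians of variance at most one. They are therefore $O(1)$-subgaussian. The derivative of $\bar\zeta_i$ in $Y_i(s)$ is a conditional variance, so it is bounded. Hence $\bar\zeta$ has independent centered coordinates with variance proxy $O(s)$. Apply (F2) under $\mathbb Q$, then the lemma at $s'$. Very likely,

$$|\bar U\bar\zeta|^2\lesssim\kappa sT.\tag{10}$$

Next, let $x$ be a unit vector generated from $(\tau,Y(s))$ and independent randomness, by the same rule under both laws. Put

$$\Delta=\frac{Y(s')-Y(s)}{s'-s}.$$

Under $\mathbb Q$, the variable $\langle x,\Delta-\bar\zeta\rangle$ is conditionally centered and subgaussian with proxy $O(1/s')$. By the lemma at $s'$, it is very likely $O(\sqrt{J(s')/s'})$ under $\mathbb P$. Under $\mathbb P$ we also have $\langle x,\Delta-\zeta\rangle\sim N(0,1/(s'-s))$. So (9) gives, very likely,

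$$|\langle x,\zeta-\bar\zeta\rangle|\lesssim s\sqrt T\log d.\tag{11}$$

For each $t$, let $\Pi_t$ keep the first $t$ coordinates. Put $D=\Pi_t(c+\Gamma(\xi)+L\bar U\bar\zeta)$, and define $D'$ likewise from $\zeta'$. Then

$$\langle\Pi_tA,\Pi_tA'\rangle=\langle D,D'\rangle+\langle D,L\bar U(\zeta'-\bar\zeta)\rangle+\langle\Pi_tA',L\bar U(\zeta-\bar\zeta)\rangle.$$

The two posterior draws are conditionally independent. Hence (11) applies to each of the last two terms, simultaneously for all $t$.

Take $t$ to be the last step at which neither draw has halted. The halting rule, (7), (10) and $s\ge T^{-1/4}$ give $|D|^2,|D'|^2\lesssim\kappa sT$ and $|\Pi_tA'|^2\le\kappa T$. Therefore

$$d\,|\langle a,a'\rangle|\lesssim\kappa sT+\sqrt\kappa\,sT\log d.$$

This proves (8). The induction has only $O(1)$ levels. ∎

Let $s_*$ be the last level, so $T^{-1/4}\le s_*<\kappa T^{-1/4}$. The third inequality in (2) gives $J(s_*)\le2\log^2d$. By Lemma 2, it is very likely under $\mathbb P$ that no cut occurs.

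#### Step 4: The model process does not halt

**Lemma 5.** *With $\mathbb P$-probability $1-o(1)$, the process does not halt and $|r(\xi)|=o(1)$.*

*Proof.* Let $F$ be a polynomial of bounded degree whose coefficients depend on $\tau$ and are at most $d^{O(1)}$. Suppose that always

$$\sum_mT^{m/8}|\mathbb E_0\nabla^mF|\le S.$$

We first show that

$$\mathbb E_{\mathbb P}F(\xi)\le S\log^{O(1)}d+o(1).\tag{12}$$

Define $\tilde F(x)=\mathbb EF(x+\sqrt{-1}\,g/\sqrt{s_*})$ with $g\sim N(0,I_T)$, and put $\hat\xi=\bar UY(s_*)/s_*$. Under both laws, $\hat\xi$ equals $\xi$ plus independent $N(0,I_T/s_*)$ noise. The real and imaginary noises cancel in expectation, so

$$\mathbb E[\tilde F(\hat\xi)\mid\tau,\zeta]=F(\xi),$$

and the same holds for all derivatives.

Under $\mathbb Q$ and given $\tau$, the vector $\hat\xi$ has log-Sobolev constant $O(T^{1/4})$. Apply (F1) with moment order $\log^3d$. It gives $|\tilde F(\hat\xi)|\le S\log^{O(1)}d$, except with $\mathbb Q$-probability $e^{-\log^3d}$. By Lemma 4, this bound is very likely under $\mathbb P$. Since $\mathbb E_{\mathbb P}\tilde F(\hat\xi)^2\le d^{O(1)}$, (12) follows.

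Now take $F=|g|^2$ for a polynomial map $g$ of bounded degree. Its derivative matrices have $T$ rows, so (6) gives $|\mathbb E_0\nabla^ig|\lesssim\|g\|T^{(3-i)/4}$. Put

$$V_i^2=\mathbb E_0|\nabla^ig-\mathbb E_0\nabla^ig|^2.$$

The Poincaré inequality gives $V_i\lesssim|\mathbb E_0\nabla^{i+1}g|+V_{i+1}$. By downward induction, $V_i\lesssim\|g\|T^{(2-i)/4}$. Leibniz' rule then yields

$$|\mathbb E_0\nabla^mF|\lesssim\sum_{i+j=m}\Big(\|\mathbb E_0\nabla^ig\|_{\rm op}\,|\mathbb E_0\nabla^jg|+V_iV_j\Big)\lesssim\|g\|^2T^{1-m/4}.\tag{13}$$

Thus $S\lesssim T$ for $g=p$, and $S\lesssim T/d^2$ for $g=r$.

For $g=\Gamma$, (7) gives $V_0\lesssim V_1\lesssim T^{1/4}$. The middle expression in (13) is then $O(\sqrt T)$ for $m\le1$. For $m\ge2$ we have $T^{m/8}T^{1-m/4}\le T^{3/4}$. Hence $S\lesssim T^{3/4}$.

Apply (12) and Markov's inequality to these three maps. ∎

#### Step 5: The gradient noise hides the modelling error

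In the true process, put $A_t=\sqrt d\,a_t/\beta$. Condition on $B$, which determines $h$ and $\omega$, and on the learner's randomness. Both processes then draw the pairs $(A_t,\rho_t)$ one after another. Until halting, both compute $z_t$ and $u_t$ from these pairs in the same way.

By (5), the model draws $A_t\sim N(\mu_t^\circ,1-\beta^2|u_t|^2)$, where

$$\mu_t^\circ=\beta\langle u_t,\nu\rangle+b_t(A)-r_t(\xi).$$

We claim that $\sum_t(\mu_t-\mu^\circ_t)^2\to0$ in $\mathbb P$-probability. Work on the event that there is no cut or halt and that $|B_i(q)|\le\sqrt{\bar q}\log d$ for all $i$ and all $q\le\bar q$. The last condition is very likely, because each $B_i$ has bounded density relative to Wiener measure. By (3), there are four contributions.

1. The residual $|r(\xi)|^2$ is $o(1)$ by Lemma 5.

2. By (4), the Taylor remainder contributes at most $Tn\bar q^{\,k+3}\log^{O(1)}d$. This is $o(1)$, since $n\bar q^{\,k}\le T\le\sqrt d$ and $\bar q\le d^{-1/2}$.

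3. Under $\mathbb P$, $q_{t-1}$ is a stopping time for $B|_{[0,\bar q]}$ in the filtration enlarged by the independent variables. At that time $u_t$ is known. The coordinates of $M(\bar q)-M(q_{t-1})$ are conditionally independent and centered. They have variance $O(\bar q)$, because $M_i(\bar q)$ is Lipschitz in $B_i(\bar q)$. The expected contribution is $O(T\bar q)=o(1)$.

4. The rest is $O(|U\tilde\nu|^2+\bar q^2|U\nu|^2)$. Fix $B|_{[0,\bar q]}$, the $\rho_t$ and the learner's randomness. Without halting, $U$ is a function of $A$. Given $\omega$, the density of $A$ is at most $(2\pi\sigma^2)^{-T/2}$, and this bound integrates to at most $d^T$ over $|A|^2\le\kappa T$. Apply (F2) with $x=2T\log d$ for each fixed $A$, then integrate over $A$. With probability $1-o(1)$, the contribution is at most $T\bar q\log^{O(1)}d=o(1)$.

This proves the claim. Since $|A|^2\le\kappa T$ and $|A-\mu^\circ|\le|w|$, it also gives $|\mu|^2\lesssim\kappa T$ with probability $1-o(1)$.

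Let $\delta_t$ be one minus the Hellinger affinity of the two conditional laws of $(A_t,\rho_t)$. We bound it by three replacements.

- Replace $\alpha_t^2+\chi^2_{d-t}$ by $\chi^2_{d-t}$. The location Fisher information of $\chi^2_{d-t}$ is $1/(2(d-t-4))$, so this costs $O(\mathbb E\alpha_t^4/d)$.
- Replace the factor $\gamma=\sqrt{d(1-q/\beta^2)}/\rho_t$ in $A_t=\gamma\alpha_t$ by one. Since $\mathbb E(\gamma-1)^2\lesssim1/d$, this costs $O((1+\mu_t^2)/d)$.
- Replace the Gaussian mean and variance by those of the model. The input perturbation keeps both variances at least $\sigma^2$, so this costs $O((\mu_t-\mu_t^\circ)^2+\bar q^2)$.

With $\mathbb P$-probability $1-o(1)$, we therefore have

$$\sum_t\delta_t\lesssim\sum_t(\mu_t-\mu_t^\circ)^2+\frac{T+|\mu|^4}{d}=o(1),$$

where the last step uses $\kappa^2T^2/d\le d^{-\epsilon}$.

It remains to compose these bounds. Choose a deterministic $\delta\to0$ that exceeds the sum with probability $1-o(1)$. Let $\ell_t$ be the ratio of the true conditional density to the model's. Stop the product $\prod_t\sqrt{\ell_t}/(1-\delta_t)$ just before the sum of the $\delta_t$ would exceed $\delta$.

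This is a $\mathbb P$-martingale with mean one and second moment at most $(1-\delta)^{-2}$, so it tends to one in probability. Hence $\prod_t\ell_t\to1$ in $\mathbb P$-probability, and the two laws are $o(1)$ apart in total variation.

By Lemma 5, the true process satisfies $|A|^2\le\kappa T$ with probability $1-o(1)$. Lemma 1 gives $|P_{\mathcal V}\theta|^2\le|A|^2/d\le\kappa T/d$. ∎

### A.2 Theorem 2

Here $\gtrsim$ and $O(\cdot)$ are understood in probability.

The function $\psi$ is bounded, and $\lambda=\mathbb E\psi(y)^2>0$. By Definition 2, $\psi(y)$ is orthogonal to every polynomial in $x$ of degree below $k$, and $\mathbb E[\psi(y)H_k(x)]=\lambda\theta^{\otimes k}$. Each summand in $\mathrm{Step}(M)$ therefore has mean $\lambda\langle M,\theta^{\otimes(k-1)}\rangle\theta$. By Gaussian hypercontractivity, its covariance is at most $C|M|^2I$.

The error of the batch average is thus $O(|M|/\sqrt n)$ along $\theta$ and $O(|M|\sqrt{d/n})$ in norm. Put

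$$R=\sqrt n\,|\langle M,\theta^{\otimes(k-1)}\rangle|/|M|.$$

If $R\to\infty$, the returned vector has overlap $\gtrsim\min(1,R/\sqrt d)$ with $\theta$. If $R/\sqrt d\to\infty$, its overlap tends to one. We also have $|\Pi\theta|^2\gtrsim T/d$ and $|\Pi|=\sqrt T$.

Suppose first that $n\ge d^{\epsilon}d^{k-1}/T^{k/2-1}$.

For even $k$, each round has $R/\sqrt d\gtrsim d^{\epsilon/2}|\langle v,\theta\rangle|$. The initial overlap is $\gtrsim d^{-1/2}$.

For odd $k$, the initial step has $R\gtrsim d^{\epsilon/2}T^{1/4}$, which gives overlap $\gtrsim T^{1/4}/\sqrt d$. From then on,

$$R/\sqrt d=\sqrt{n/d}\,|\langle v,\theta\rangle|^{k-1}\gtrsim d^{\epsilon/2}|\langle v,\theta\rangle|.$$

In both cases the overlap is $\gtrsim1$ after $\lceil1/\epsilon\rceil$ rounds, and it tends to one after the next. Each round uses two queries.

Suppose instead that $n\ge d^\epsilon d^k/T^{k-1}$. Take a net of at most $5^T$ points. With probability $1-o(1)$, all the median-of-means estimates of $\lambda\langle w,\theta\rangle^k$ have error

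$$O\big(\sqrt{T\log d/n}\big)=o\big((T/d)^{k/2}\big).$$

Some net point has overlap at least $|\Pi\theta|/2$, so the selected point has overlap $\gtrsim\sqrt{T/d}$. The final step has $R/\sqrt d\gtrsim d^{\epsilon/2}$. ∎

### A.3 Theorem 3

The forward pass needs only $XW^\top$, which takes $m$ right queries. Together with the labels, this determines the losses, the gradients of all other parameters, and the matrix $\Delta\in\mathbb R^{n\times m}$ of derivatives with respect to the first-layer outputs. Rows of $\Delta$ outside the chosen batch are zero.

The gradient with respect to $W$ is $\Delta^\top X$, which takes $m$ left queries. After $S$ steps, submit the $m$ final rows of $W$ as right queries and apply Theorem 1. ∎
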